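# Capacitated Metric Labeling in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Capacitated Metric Labeling, the $n$ nodes of a weighted graph must be assigned at minimum cost to $k$ labels, each of which has a capacity. Andrews, Hajiaghayi, Karloff and Moitra gave an $O(\log n)$-approximation algorithm that respects the capacities and runs in time $n^{O(k)}$. We ask how far the exponent $k$ can be lowered when capacities may be violated.

Under the Exponential Time Hypothesis (ETH), the trade-off is a staircase. Fix $0<\gamma<1$ with $1/\gamma$ not an integer. In time $(nk)^{k^\gamma}\mathrm{poly}$, we achieve ratio $O(\log n)$ and violate capacities by a factor $O(\log k/\log^{(\lceil 1/\gamma\rceil)}k)$, where $\log^{(j)}$ is the $j$-fold logarithm. Under ETH this violation is optimal up to a constant factor, even if the approximation ratio may be exponentially large.

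The same authors asked whether a polylogarithmic ratio and violation $O(\log k)$ can be achieved in polynomial time. We show that the exponent $k^{(1+o(1))/\log^*k}$ suffices for this guarantee, and that under ETH the exponent $k^{(1-\epsilon)/\log^*k}$ does not.

## 1 Introduction

Capacitated Metric Labeling was introduced by Andrews, Hajiaghayi, Karloff and Moitra [1]. It extends Metric Labeling [12] and Balanced Metric Labeling [17]. The input is a graph $G=(V,E)$ with nonnegative weights $w$, a label set $L$ with a semimetric $d_L$, nonnegative assignment costs $\phi$, and an integer capacity $l_t$ for each label $t$. An assignment $f:V\to L$ costs

$$\sum_u\phi(u,f(u))+\sum_{\{u,v\}\in E}w(u,v)\,d_L(f(u),f(v)).$$

It has *violation* $C$ if every label $t$ receives at most $Cl_t$ nodes, and it is *valid* if it has violation 1. Approximation ratios are measured against the cheapest valid assignment, which we assume exists. We write $n=|V|$ and $k=|L|\ge2$.

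The main algorithm of [1] finds a valid $O(\log n)$-approximate assignment in time $(n+1)^{3k}\mathrm{poly}(n,k)$. For valid assignments, an exponent close to $k$ is already forced under ETH by bin packing with $k$ bins [11]. But bin packing becomes easy once the bins may overflow a little. How much of the exponent can a given amount of violation buy back?

Say that an algorithm has *exponent* $p$ if its running time is at most $(nk)^p$ times a polynomial in the input length. We show that, under ETH, the least violation achievable with exponent $k^\gamma$ is as follows.

| Range of $\gamma$ | Least violation |
|---|---|
| $1/2<\gamma<1$ | $\Theta(\log k/\log\log k)$ |
| $1/3<\gamma<1/2$ | $\Theta(\log k/\log\log\log k)$ |
| $1/j<\gamma<1/(j-1)$ | $\Theta(\log k/\log^{(j)}k)$ |

So the exponent of [1] remains essentially optimal for every violation $o(\log k/\log\log k)$. It then drops abruptly to about $\sqrt k$, and it stays there until the violation reaches order $\log k/\log\log\log k$.

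To state all the steps at once, put

$$\lambda_0=k,\qquad \lambda_{i+1}=\ln(1+\lambda_i).$$

For fixed $j$ we have $\lambda_j=\Theta(\log^{(j)}k)$. Algorithms are deterministic unless we say otherwise.

### 1.1 Trading Violation for Time

**Theorem 1.1.** *For every integer $j\ge1$, possibly depending on $k$, there is an $O(\log n)$-approximation algorithm for Capacitated Metric Labeling with exponent $O(j\,(k\log k)^{1/j})$ and violation $6\lambda_1/\lambda_j$.*

As in [1], we first replace the graph by one of Räcke's trees [19]. We then split the tree in $j$ rounds and round a linear program whose variables are the possible histories of this process.

Programs of this kind, with constraints conditioned on the history, are well known [3, 4, 8, 13]. In particular, Bamas, Li and Rohwedder [2] round general dynamic programs with polylogarithmic violation of packing constraints in quasi-polynomial time. Makarychev, Ovsiankin and Tani [15] connected such roundings to nested Poisson variables and higher-order Bell numbers. Our addition is to split the tree according to the share of capacity that each part uses. This makes the exponent a function of $k$ alone, and that function turns out to be the right one.

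### 1.2 Hardness and Congestion

Our main technical result is that no step of the staircase can be reached sooner.

**Theorem 1.2.** *Assume ETH. For every $\epsilon\in(0,1)$ there is a $c>0$ with the following property. Let $j=j(k)$ be a nondecreasing, polynomial-time computable integer function with $2\le j\le(\ln k)^{1-\epsilon}$ for large $k$. Then no algorithm with exponent $k^{(1-\epsilon)/(j-1)}$ achieves ratio $2^{nk}$ and violation $c\lambda_1/\lambda_j$ for all large $k$. This holds even if $G$ is a forest, $n\le k$, and all capacities are one.*

The two theorems give the table above.

**Corollary 1.1.** *Fix $0<\gamma<1$ with $1/\gamma$ not an integer, and let $j=\lceil1/\gamma\rceil$. With exponent $k^\gamma$, one can achieve ratio $O(\log n)$ and violation $O(\log k/\log^{(j)}k)$. Under ETH, violation $o(\log k/\log^{(j)}k)$ is impossible with this exponent, even with ratio $2^{nk}$.*

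Open Question 1 of [1] asks for a polynomial-time algorithm with a polylogarithmic ratio and violation $O(\log k)$. Under ETH there is none, and we can say how much time the guarantee takes.

**Corollary 1.2.** *Ratio $O(\log n)$ and violation $O(\log k)$ can be achieved with exponent $k^{(1+o(1))/\log^*k}$. Under ETH, for no $\epsilon>0$ can violation $O(\log k)$ be achieved with exponent $k^{(1-\epsilon)/\log^*k}$, even with ratio $2^{nk}$.*

The *congestion* of an instance is the least violation $C\ge1$ of an assignment of cost zero. Reference [1] approximates it within $O(\log k)$ and proves $(\log k)^{1/2-\epsilon}$-hardness. Sandeep [20] proves $(\log d)^{1-\epsilon}$-hardness for the related problem of $d$-dimensional vector scheduling. Congestion turns out to see only the first step of the staircase.

**Corollary 1.3.** *The congestion can be approximated within $O(\log k/\log\log k)$ in randomized polynomial time. Under ETH, for no $\epsilon>0$ can it be approximated within $o(\log k/\log\log k)$ with exponent $k^{1-\epsilon}$, even if all distances are zero or one.*

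The closest earlier lower bound is that of Carlson, Makarychev and Mosenzon [5]. They compose a hard instance with itself to prove $\tilde\Omega(\log^2 n)$-hardness for min-max shortest path. Recursive composition was used earlier by Halperin and Krauthgamer [9]. A single level of our construction resembles the routing gadget of Chuzhoy, Guruswami, Khanna and Talwar [6], combined with a cyclic shift in the style of Lund and Yannakakis [14].

Locating the steps requires more from the composition. Each level, built from a formula of size $N$, may multiply the number of labels by little more than $N$. It must still force as large an increase in load as randomized rounding would suffer. We achieve this by letting all copies at a level probe the same variable, while a small family of functions lets each copy react to the probe differently.

## 2 Definitions

The *load* of a label is the number of nodes it receives. Logarithms written $\log$ are binary. We write $\log^*k$ for the least $i$ with $\log^{(i)}k\le1$.

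The sequence $\lambda_i$ decreases to zero. Induction gives

$$\tfrac12\log^{(i)}k\le\lambda_i\le\log^{(i)}k\qquad\text{whenever }\log^{(i)}k\ge4. \tag{2.1}$$

Since $\ln(1+x)\ge2x/(2+x)$, we also have

$$1/\lambda_{i+1}\le1/\lambda_i+1/2. \tag{2.2}$$

### 2.1 Hierarchical Decompositions

We write $cost(G,f)$ for the cost of $f$ on the graph $G$.

**Theorem 2.1** (Räcke [19]; in this form, [1, Lemma 3.1]). *One can compute in polynomial time a distribution on polynomially many weighted trees $T$ on $V$ with the following property. Every assignment $f$ satisfies $cost(G,f)\le cost(T,f)$ for each $T$, and $\mathbf E[cost(T,f)]\le O(\log n)\,cost(G,f)$.*

### 2.2 Systems of Tests

By the sparsification lemma [10], ETH is equivalent to the statement that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$.

**Definition 2.1.** A *system* over an alphabet $\Sigma$ is a multiset $\mathcal T$ of *tests*. Each test is a predicate on $q$ distinct variables with values in $\Sigma$. The *value* of the system is the largest fraction of tests that can be satisfied simultaneously.

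**Theorem 2.2** (Moshkovitz and Raz [16]). *There are constants $q$ and $\beta\in(0,1)$, and functions*

$$U=2^{\Theta((\log N)^{1-\beta})},\qquad\delta=2^{-\Omega((\log N)^\beta)},$$

*with the following property. A 3-CNF formula with $N$ clauses can be transformed in polynomial time into a system with $|\mathcal T|\le NU$ and $|\Sigma|\le U$. The system has value 1 if the formula is satisfiable, and value at most $\delta$ otherwise.*

We also need every variable to occur in few tests.

**Lemma 2.1.** *In time $2^{o(N)}$ one can produce a list of systems with $|\mathcal T|\le NU$ and $|\Sigma|\le U$, in which every test is satisfiable and every variable occurs in at most $U^3$ tests. If the formula is satisfiable, some listed system has value 1. Otherwise all have value at most $\delta$.*

*Proof.* At most $qN/U^2$ variables occur in more than $U^3$ tests. Try all $U^{qN/U^2}=2^{o(N)}$ settings of these variables. For each setting, replace every occurrence of such a variable by a fresh variable, and let its test require the chosen value. Discard the systems that contain an unsatisfiable test. The replacement cannot increase the value, and a correct setting preserves value 1. ∎

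## 3 An Algorithm with $j$ Rounds

By Theorem 2.1 it is enough to treat a tree $T$. We ignore labels of capacity zero and assume $l_t\le n$.

Give a node with label $t$ the *mass* $\lfloor n/l_t\rfloor/n$. This is a multiple of $1/n$ between $1/(2l_t)$ and $1/l_t$. A valid assignment therefore has total mass at most $k$. Let

$$r=\lceil(k\lambda_1)^{1/j}\rceil,\qquad\text{so that}\quad k/r^j\le1/\lambda_1 .$$

### 3.1 A Linear Program

**Definition 3.1.** A *case* consists of a depth $i\in\{0,\dots,j\}$, a subtree $Y$ of $T$, and a label for each node outside $Y$ that is adjacent to $Y$. The root case has depth 0 and $Y=T$.

- A *move* at a case of depth $i<j$ labels at most $r$ nodes of $Y$. Its *children* are the cases of depth $i+1$ given by the components of the rest of $Y$.
- A move at a case of depth $j$ labels all of $Y$, with total mass at most $k/r^j$. We call such a move *final*.

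Cases reached by different sequences of moves are regarded as different.

For a move $\mu$, let $load_t(\mu)$ be the number of nodes to which it gives label $t$. Let $cost(\mu)$ be the assignment cost of the nodes it labels, plus the cost of the edges whose labeling it completes.

Suppose we choose one move at the root and, recursively, one move at each child of a chosen move. The result is an assignment, whose cost and loads are the sums over the chosen moves.

Write $\mu'\succeq\mu$ if $\mu'$ is $\mu$ or a descendant of $\mu$. Consider the following program, in which $x_{parent(\omega)}=1$ for the root case.

$$\begin{array}{lll}
\min & \sum_\mu cost(\mu)\,x_\mu\\
\text{such that} & \sum_{\mu\text{ at }\omega}x_\mu=x_{parent(\omega)} & \text{for all cases }\omega,\\
& \sum_{\mu'\succeq\mu}load_t(\mu')\,x_{\mu'}\le l_t\,x_\mu & \text{for all non-final }\mu\text{ and all }t,\\
& x\ge0.
\end{array} \tag{3.1}$$

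The second constraint is the Conditional Expectation Constraint of [1], imposed at every depth.

**Lemma 3.1.** *The value of (3.1) is at most the cost of an optimal valid assignment on $T$. An optimal solution can be found in time $(nk)^{O(jr)}\mathrm{poly}$.*

*Proof.* A tree of mass at most $M$ has a set of at most $r$ nodes whose removal leaves components of mass at most $M/r$. To find it, root the tree, repeatedly select a lowest node whose remaining subtree has mass more than $M/r$, and discard that subtree.

Apply this recursively, with the masses and labels of an optimal assignment. The subtrees at depth $i$ have mass at most $k/r^i$, so at depth $j$ the optimal labels form final moves. Setting $x_\mu=1$ on the moves used gives a feasible solution of the same cost.

There are $(nk)^{O(jr)}$ cases and non-final moves, and hence that many constraints apart from nonnegativity. Only the final moves can be more numerous.

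Separating the dual constraints of the final moves at a case amounts to finding a cheapest labeling of its subtree, subject to the mass bound, after a price has been added to each label. Dynamic programming does this in polynomial time. For each partial subtree, it records the label of its root and its total mass, a multiple of $1/n$. The ellipsoid method [7] now gives an optimal solution of (3.1) within the stated time. ∎

### 3.2 Rounding

Start at the root. At each case $\omega$ that is reached, independently choose a move $\mu$ with probability $x_\mu/x_{parent(\omega)}$. Every move $\mu$ is then chosen with probability $x_\mu$, so the expected cost is the value of (3.1).

Fix a label $t$ and let $\theta=\lambda_j/2$. For a case $\omega$, let $X_\omega$ be the number of nodes of its subtree that receive label $t$, divided by $l_t$. Expectations involving $X_\omega$ are conditioned on reaching $\omega$.

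**Lemma 3.2** (Rounding Lemma). *If $\omega$ has depth $i$, then $\mathbf E[e^{\theta X_\omega}]\le1+\lambda_i\,\mathbf E[X_\omega]$.*

*Proof.* At depth $j$, the mass bound gives $X_\omega\le2/\lambda_1$. So $\theta X_\omega\le1$, and $e^{\theta X_\omega}\le1+2\theta X_\omega=1+\lambda_jX_\omega$.

Now let $i<j$, and condition on the move $\mu$ chosen at $\omega$. Put $a=\mathbf E[X_\omega\mid\mu]$. The second constraint of (3.1) says that $a\le1$. The children $\omega'$ of $\mu$ are rounded independently, and $\theta\le\lambda_{i+1}$. By induction,

$$\mathbf E[e^{\theta X_\omega}\mid\mu]\le e^{\theta\,load_t(\mu)/l_t}\prod_{\omega'}\bigl(1+\lambda_{i+1}\mathbf E[X_{\omega'}]\bigr)\le e^{\lambda_{i+1}a}.$$

By convexity, this is at most $1+(e^{\lambda_{i+1}}-1)a=1+\lambda_ia$. Averaging over $\mu$ completes the proof. ∎

*Proof of Theorem 1.1.* Let $X_t$ be the load of $t$ divided by $l_t$. Then $\mathbf E[X_t]\le1$, and the Rounding Lemma at the root gives $\mathbf E[e^{\theta X_t}]\le1+k$. Let $LP$ be the value of (3.1), and consider

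$$\Psi=\frac{cost(T,f)}{LP}+\frac1{k(1+k)}\sum_te^{\theta X_t}.$$

If $LP=0$, every outcome costs zero and we omit the first term.

We have $\mathbf E[\Psi]\le2$. Conditional expectations of $\Psi$ can be computed bottom-up over the support of $x$. By fixing the moves one at a time, we find an assignment with $\Psi\le3$; the slack allows for finite precision.

This assignment costs at most $3LP$. It also satisfies $e^{\theta X_t}\le3k(1+k)\le(1+k)^3$, so $X_t\le3\lambda_1/\theta=6\lambda_1/\lambda_j$ for every $t$. Finally, we run the algorithm on each tree from Theorem 2.1 and return the assignment that is cheapest on $G$. ∎

## 4 Bicriteria Hardness

Here we prove Theorem 1.2. Decreasing $\epsilon$ only strengthens the theorem, so we take $\epsilon$ rational.

The instance has $h=j-1$ levels. When the formula is unsatisfiable, we will follow a set of objects that are all headed for the same label. At level $i$ the set will grow from size $m_{i-1}$ to size $m_i$. Forcing this growth will multiply the number of labels by $N^{1+o(1)}B_i$. We first choose these numbers.

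### 4.1 Schedules

**Definition 4.1.** A *schedule* consists of $m_0=1$ and positive integers $m_i,g_i,B_i$ for $1\le i\le h$, where each level $i$ is of one of two kinds.

- A *wide* level has $g_i=\lceil4q\,m_i/m_{i-1}\rceil$ and $B_i=g_i^{m_i}$.
- A *narrow* level has $g_i=2$ and, for some integer $1\le b\le m_{i-1}$,
$$m_i=m_{i-1}+\Bigl\lceil\frac{\sqrt{b\,m_{i-1}}}{18q}\Bigr\rceil,\qquad B_i=11^b.$$

**Lemma 4.1.** *There is a $c'=c'(\epsilon)>0$ such that, for all large $k$ and all $1\le h\le(\ln k)^{1-\epsilon}$, some schedule satisfies*

$$m_h\ge c'\lambda_1/\lambda_{h+1},\qquad\prod_iB_i\le k^{\epsilon/4},\qquad m_i,g_i\le\log^3k.$$

*Proof.* Let $\eta>0$ be a small constant. Let $h_0\ge1$ be the largest $i\le h$ with $\lambda_{i+1}\ge1$. Make the first $h_0$ levels wide, with

$$m_i=\lceil\eta\lambda_1/\lambda_{i+1}^2\rceil\quad(0\le i<h_0),\qquad m_{h_0}=\lceil\eta\lambda_1/\lambda_{h_0+1}\rceil.$$

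This gives $m_0=1$. For $i\ge1$ and large $k$, the quantities inside the ceilings are at least 1, so rounding at most doubles them. Hence $m_i\le2\eta\lambda_1$ and $m_i/m_{i-1}\le2\lambda_i^2$. It follows that $g_i\le9q\lambda_i^2$ and $\ln g_i=O(\lambda_{i+1})$.

Thus $\ln B_i$ is $O(\eta\lambda_1/\lambda_{i+1})$ for $i<h_0$, and $O(\eta\lambda_1)$ for $i=h_0$. When $\lambda_{i+1}\ge1$ we have $\lambda_i\ge(e-1)\lambda_{i+1}$. So these bounds sum to $O(\eta\lambda_1)$. If $h_0=h$, then $m_h$ is already as large as required.

Otherwise let $H=h-h_0$. Now $\lambda_{h_0+1}<e-1$, so $m_{h_0}\ge\eta\lambda_1/2$. Make the last $H$ levels narrow, with $b=\lceil\eta\lambda_1/(2H)\rceil\le m_{h_0}$. Since $H=o(\lambda_1)$, they add $Hb\ln11=O(\eta\lambda_1)$ to $\sum_i\ln B_i$.

A narrow level has $m_i\le2m_{i-1}$, and therefore

$$\frac{\sqrt b}{44q}\le\sqrt{m_i}-\sqrt{m_{i-1}}\le\sqrt b.$$

So $m_h=\Theta(\eta H\lambda_1)$. By (2.2), $1/\lambda_{h+1}\le1+H/2$, and hence $m_h=\Omega(\eta\lambda_1/\lambda_{h+1})$.

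In both cases all $m_i$ and $g_i$ are $O(\lambda_1^2)$. A small enough $\eta$ gives $\sum_i\ln B_i\le(\epsilon/4)\ln k$. ∎

### 4.2 The Construction

Take a formula with $N$ clauses, where $N$ is large. Among the $k$ large enough for the hypothesis on $j$, take the least one with $k^{(1-\epsilon/2)/h}\ge N$, where $h=j(k)-1$. Since $j$ is nondecreasing,

$$N\le k^{(1-\epsilon/2)/h}\le2N. \tag{4.1}$$

Together with $h\le(\ln k)^{1-\epsilon}$, this gives $\log k\le\operatorname{polylog}N$.

Find a schedule as in Lemma 4.1 by exhaustive search, which takes time $2^{\operatorname{polylog}N}$. Fix one of the systems from Lemma 2.1.

**Pieces.** Let $A$ be the cyclic group of order $|\Sigma|^q$. We call its elements *colors*. For each test $\tau$, fix a map $sat_\tau$ from $A$ onto the satisfying assignments of $\tau$.

A *piece* of level $i\le h$ is a sequence of $i$ pairs from $\mathcal T\times A$. Its *children* are its extensions by one pair. The piece of level 0 is the empty sequence.

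**Probes.** Let $\Gamma(x)$ be the set of tests containing the variable $x$. A *probe* of level $i$ is a tuple $(x,\tau_1,\dots,\tau_g)$, with $g=g_i$, in the support of the following distribution.

1. Choose $x$ with probability $|\Gamma(x)|/(q|\mathcal T|)$.
2. Identify $\Gamma(x)$ with a cyclic group, and choose independent uniform elements $v_0,\dots,v_{\lceil\log g\rceil}$ of it.
3. Let $\tau_s$ be $v_0$ plus the sum of those $v_a$, $a\ge1$, for which the $a$th bit of $s-1$ is one.

Given $x$, the tests $\tau_s$ are pairwise independent and uniform in $\Gamma(x)$. Each pair $(x,\tau_s)$ is uniform among the $q|\mathcal T|$ occurrences of a variable in a test. The number of probes is at most $q|\mathcal T|\cdot U^{O(\log\log N)}=N^{1+o(1)}$.

**Selectors.** A *key* of level $i$ is a pair $(p,v)$, where $p$ is a piece of level $i-1$ and $v\in\Sigma$. A *selector* is a function $\sigma$ from keys to $\{1,\dots,g_i\}$.

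A *table* is an array of nonnegative integers $\nu_s(\kappa)$, indexed by $s\le g_i$ and keys $\kappa$, with sum at most $g_im_i$. Its *score* under $\sigma$ is

$$\sum_\kappa\nu_{\sigma(\kappa)}(\kappa).$$

A table is *promising* if a uniformly random selector scores at least $m_i$ on it with probability at least $1/B_i$. The next lemma is a standard derandomization; compare [18].

**Lemma 4.2.** *In time $2^{\operatorname{polylog}N}$ one can construct a family $\mathcal S_i$ of at most $B_i\operatorname{polylog}N$ selectors, including the constant selector 1, such that every promising table scores at least $m_i$ under some member.*

*Proof.* The number $J$ of tables is at most $2^{\operatorname{polylog}N}$. Take $B_i\lceil1+\ln J\rceil$ independent random selectors. The expected number of promising tables on which they all fail is less than one.

Fix the values of these selectors one at a time by conditional expectations. The score of a table depends on at most $g_im_i$ keys, so the required probabilities can be computed by enumeration. Finally, add the constant selector. ∎

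**Definition 4.2.** A *seed* of level $i$ is a probe together with a selector from $\mathcal S_i$. Let $Z_i$ be the set of these seeds. Let $z=(x,\tau_1,\dots,\tau_g,\sigma)\in Z_i$, let $y$ be a color, and let $p$ be a piece of level $i-1$. The child $p(\tau,u)$ *passes* $(y,z)$ if $\tau$ contains $x$ and

$$\tau=\tau_{\sigma(p,v)},\qquad\text{where $v$ is the value of $x$ in }sat_\tau(u+y).$$

For $\mathbf y\in A^h$ and $\mathbf z\in Z_1\times\dots\times Z_h$, a piece of level $h$ *passes* $(\mathbf y,\mathbf z)$ if, for every $i$, its prefix of length $i$ passes $(y_i,z_i)$.

**The instance.** The nodes are the pieces of levels $1,\dots,h$, together with *terminals*. There is a terminal $(p,\mathbf z)$ whenever $p$ has level $h$ and, for every $i$, the $i$th test of $p$ appears in the probe of $z_i$. Let $n$ be the number of nodes, and let $R=2^{nk}n+1$.

- *Labels.* For each $\mathbf y\in A^h$ there is a *shared* label $(\mathbf y,\mathbf z)$ for every $\mathbf z$, and a *private* label $(\mathbf y,a)$ for every node $a$. All capacities are one.
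- *Distances.* Two labels whose color sequences first differ in position $i$ are at distance $R^{-i}$. Labels with the same color sequence are at distance zero.
- *Edges.* A piece of level $i\ge2$ is joined to its parent with weight $R^i$. A terminal $(p,\mathbf z)$ is joined to $p$ with weight $R^{h+1}$.
- *Assignment costs.* A piece pays zero for its own private labels. A terminal $(p,\mathbf z)$ pays zero for the shared labels $(\mathbf y,\mathbf z)$. It also pays zero for its private label with colors $\mathbf y$, provided that $p$ does not pass $(\mathbf y,\mathbf z)$. All other assignment costs are $R$.

The graph is a forest, and the distances satisfy the ultrametric inequality.

**Lemma 4.3.** *For large $N$, the instance has at most $k$ labels and at most $k$ nodes.*

*Proof.* We have $|A|,g_i\le N^{o(1)}$ and $|Z_i|\le N^{1+o(1)}B_i$. Also

$$n\le h(|\mathcal T||A|)^h+\prod_i g_i|A||Z_i|.$$

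So the number of labels, which exceeds $n$, is

$$|A|^h\Bigl(n+\prod_i|Z_i|\Bigr)\le N^{(1+o(1))h}\prod_iB_i\le k^{1-\epsilon/4+o(1)},$$

by (4.1) and Lemma 4.1. ∎

We bring the number of labels up to exactly $k$ by adding labels with capacity one, an arbitrary color sequence, and assignment cost $R$ for every node.

### 4.3 Satisfiable Systems

**Lemma 4.4.** *If the system has value 1, there is a valid assignment of cost at most $n$. If $h=1$, its cost is zero.*

*Proof.* Let $\xi$ satisfy all tests. For each $\tau$, choose $u_\tau$ such that $sat_\tau(u_\tau)$ agrees with $\xi$. Give the piece $p(\tau,u)$ the color $u_\tau-u$.

The color sequence of a piece lists the colors of its nonempty prefixes, padded with zeros. Each piece takes its private label with this sequence. Consider a terminal $(p,\mathbf z)$, where $p$ has color sequence $\mathbf y$. It takes the shared label $(\mathbf y,\mathbf z)$ if $p$ passes $(\mathbf y,\mathbf z)$, and otherwise its private label with colors $\mathbf y$.

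Assignment costs and terminal edges contribute nothing. A piece of level $i\ge2$ agrees with its parent in the first $i-1$ colors, so the edge between them costs at most 1.

It remains to check the shared labels. Fix a color $y$, a seed $z=(x,\tau_1,\dots,\tau_g,\sigma)$, and a parent $p$. A child $p(\tau,u)$ of color $y$ has $u+y=u_\tau$. So it passes $(y,z)$ only if $\tau=\tau_{\sigma(p,\xi(x))}$. This determines $\tau$, and hence $u$. By induction on the level, at most one piece of level $h$ has color sequence $\mathbf y$ and passes $(\mathbf y,\mathbf z)$. ∎

### 4.4 Unsatisfiable Systems

Suppose now that the system has value at most $\delta$. Because $g_i$ and $m_i$ are polylogarithmic in $N$, for large $N$ we have

$$\delta\,m_i(2g_im_i)^q\le1/2. \tag{4.2}$$

**Lemma 4.5** (Growth Lemma). *Let $P$ be a set of $m_{i-1}$ pieces of level $i-1$, and color their children arbitrarily. Then there are a color $y$ and a seed $z\in Z_i$ such that at least $m_i$ of these children have color $y$ and pass $(y,z)$.*

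*Proof.* Write $m=m_{i-1}$, $m'=m_i$ and $g=g_i$. Say that a child $p(\tau,u)$ of color $y$ *sits on* $\tau$ and *proposes* the values $sat_\tau(u+y)$.

If $m'$ children of one color sit on the same test $\tau$, take a probe with $\tau_1=\tau$ and the constant selector. All these children pass. So we may assume:

$(*)$ For each color and each test, fewer than $m'$ children of that color sit on that test.

Choose a uniform color $y$ and, independently, a random probe $(x,\tau_1,\dots,\tau_g)$. For $p\in P$, let $\nu_s(p,v)$ count the children of $p$ that have color $y$, sit on $\tau_s$, and propose $v$ for $x$. Set $\nu_s(p,v)=0$ for $p\notin P$.

By $(*)$, $\nu$ is a table. Its score under $\sigma$ is exactly the number of children of color $y$ that pass the corresponding seed. By Lemma 4.2, it suffices to show that some outcome of $\nu$ is promising.

Each member of $P$ has $|\mathcal T||A|$ children, and $\tau_s$ is uniform in $\mathcal T$. Hence

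$$\mathbf E\Bigl[\sum_\kappa\nu_s(\kappa)\Bigr]=m\qquad\text{for every }s. \tag{4.3}$$

Call a key $\kappa$ *isolated* if $\nu_s(\kappa)>0$ for exactly one $s$. Let $W$ be the sum of the entries of all isolated keys. We claim that

$$\mathbf E[W]\ge\frac{mg}{4q}. \tag{4.4}$$

To prove the claim, fix $p\in P$ and a color, and consider only the children of $p$ with that color. Call a value $v$ *popular* at $x$ if at least a $1/(2g)$ fraction of the tests in $\Gamma(x)$ carry a child that proposes $v$ for $x$. By $(*)$, each variable has at most $2gm'$ popular values.

Give each variable an independent uniform popular value, or any value if it has none. If a test carries a child whose proposed values are all popular, then the test is satisfied with probability at least $(2gm')^{-q}$. So there are at most $\delta(2gm')^q|\mathcal T|$ such tests. By $(*)$ and (4.2), there are at most $|\mathcal T|/2$ such children.

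Summing over the colors, at least $|\mathcal T||A|/2$ children of $p$ propose a value that is unpopular for their own color. Fix such a child, a variable for which it does so, and an index $s$. With probability $1/(|A|\,q|\mathcal T|)$, the random color is the child's color, $x$ is this variable, and $\tau_s$ is the child's test.

Given this event, each other $\tau_{s'}$ is uniform in $\Gamma(x)$. So the child's key is isolated with probability at least $1-(g-1)/(2g)\ge1/2$. Summing over $p$, the children and $s$ gives

$$\mathbf E[W]\ge m\cdot\frac{|\mathcal T||A|}2\cdot g\cdot\frac1{|A|\,q|\mathcal T|}\cdot\frac12,$$

which is (4.4).

*Case 1: the level is wide.* By (4.4), some outcome has $W\ge m'$. Choose at most $m'$ isolated keys whose entries sum to at least $m'$. A random selector sends each of them to the index of its nonzero entry with probability at least $g^{-m'}=1/B_i$. So this table is promising.

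*Case 2: the level is narrow.* Here $g=2$. Put

$$\bar\nu=\tfrac12\sum_\kappa\bigl(\nu_1(\kappa)+\nu_2(\kappa)\bigr),\qquad D(\kappa)=\nu_1(\kappa)-\nu_2(\kappa).$$

A random selector scores $\bar\nu+\frac12\sum_\kappa\pm D(\kappa)$, with independent uniform signs. Also $\|D\|_1\ge W$.

By $(*)$, at most $2m'\le4m$ entries of $D$ are nonzero. Divide them into $b$ groups, each of size at most $\lceil4m/b\rceil\le5m/b$.

Let $D'$ be one group and $S$ its signed sum. We have $\mathbf E[S^2]=\|D'\|_2^2$ and $\mathbf E[S^4]\le3\|D'\|_2^4$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$,

$$S\ge\frac{\|D'\|_2}2\ge\frac{\|D'\|_1}{2\sqrt{5m/b}}.$$

The groups are independent. So with probability at least $(3/32)^b\ge1/B_i$, the score is at least

$$\bar\nu+\frac W{4\sqrt{5m/b}}.$$

By (4.3) and (4.4), the expectation of this quantity over the color and the probe is at least $m+\sqrt{bm}/(18q)$. Some outcome attains the expectation. Since scores are integers, that table is promising. ∎

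**Lemma 4.6.** *If the system has value at most $\delta$, every assignment of cost less than $R$ puts at least $m_h$ nodes on some label.*

*Proof.* In such an assignment every assignment cost is zero. By the choice of weights, a piece of level $i\ge2$ agrees with its parent in the first $i-1$ colors, and a terminal agrees with its piece in all $h$ colors.

Define the color of a piece of level $i$ to be the $i$th color of its label. The label of a terminal $(p,\mathbf z)$ then carries the colors of the prefixes of $p$.

Start with the empty piece and apply the Growth Lemma $h$ times, keeping exactly $m_i$ of the resulting children at level $i$. We obtain sequences $\mathbf y$ and $\mathbf z$, and $m_h$ pieces $p$ of level $h$ that have color sequence $\mathbf y$ and pass $(\mathbf y,\mathbf z)$.

For each such $p$, the terminal $(p,\mathbf z)$ exists. Its only zero-cost label with colors $\mathbf y$ is the shared label $(\mathbf y,\mathbf z)$. ∎

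*Proof of Theorem 1.2.* Let $c=c'/2$, and suppose that an algorithm as in the theorem exists. Run it on the instance built from each system of Lemma 2.1. Accept the formula if some output has cost less than $R$ and all loads less than $m_h$.

If the formula is satisfiable, then by Lemma 4.4 some output has cost at most $2^{nk}n<R$ and loads at most $c\lambda_1/\lambda_j<m_h$. If it is unsatisfiable, Lemma 4.6 shows that we reject.

Each instance is built in time $2^{\operatorname{polylog}N}$ and has length polynomial in $k$. By (4.1), the algorithm spends time

$$\exp\bigl((2N)^{(1-\epsilon)/(1-\epsilon/2)}\operatorname{polylog}N\bigr)=2^{o(N)}$$

on it. There are $2^{o(N)}$ instances, so we have contradicted ETH. ∎

## 5 The Staircase and Congestion

*Proof of Corollary 1.1.* We have $1/j<\gamma<1/(j-1)$. The exponent in Theorem 1.1 is at most $k^\gamma$ for large $k$, and for bounded $k$ the running time is polynomial. For the lower bound, apply Theorem 1.2 with $\epsilon=1-\gamma(j-1)$. By (2.1), both bounds on the violation are $\Theta(\log k/\log^{(j)}k)$. ∎

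*Proof of Corollary 1.2.* By (2.1), there is an absolute constant $a$ such that $j=\log^*k-a$ satisfies $\lambda_j\ge1$ for large $k$. With this $j$, Theorem 1.1 gives violation at most $6\ln(1+k)$ and exponent $k^{(1+o(1))/\log^*k}$.

Now suppose that violation $C\lambda_1$ is achievable with exponent $k^{(1-\epsilon)/\log^*k}$, where we may assume $\epsilon<1$. Let $c$ be the constant of Theorem 1.2 for $\epsilon/2$.

By (2.1), $\lambda_{\log^*k}$ is bounded by an absolute constant. Iterating $\ln(1+x)$ drives any constant to zero. So there is a constant $H$ such that $j=\log^*k+H$ satisfies $\lambda_j\le c/C$. Then $C\lambda_1\le c\lambda_1/\lambda_j$. For large $k$ we also have $(1-\epsilon)/\log^*k\le(1-\epsilon/2)/(j-1)$, which contradicts Theorem 1.2. ∎

*Proof of Corollary 1.3.* For the lower bound, use the construction with $h=1$ and rescale the distances to zero and one. By Lemmas 4.4 and 4.6, the congestion is 1 if the system has value 1, and $\Omega(\lambda_1/\lambda_2)$ if it has value at most $\delta$. The running times are as in the proof of Theorem 1.2.

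The upper bound needs only a small change to the algorithm of [1, Section 6.3]. Group the labels into classes at distance zero. For some $C\ge1$ that is at most the congestion, the linear program of [1] gives each component of $G$ a distribution on classes. For each class in its support, it also gives a fractional zero-cost assignment of the component to that class, with load at most $Cl_t$ on each label $t$. The expected total load on $t$ is at most $Cl_t$ as well.

Let the components choose their classes independently. By Chernoff's bound, with high probability the fractional load on every label $t$ is $O(\log k/\log\log k)\,Cl_t$. What remains is a fractional bipartite assignment of nodes to labels. Instead of rounding it at random as in [1], use the integrality of bipartite flows. This raises each load at most to its ceiling and keeps the cost zero. ∎

## 6 Open Question

The hard instances have $n\le k$, so the lower bounds do not distinguish between the running times $(nk)^{k^\gamma}$ and $2^{k^\gamma}\mathrm{poly}(n)$. The algorithm does, because it enumerates separators among all $n$ nodes.

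**Open Question 1.** *For fixed $j$ and $\gamma>1/j$, can a polylogarithmic ratio and violation $O(\log k/\log^{(j)}k)$ be achieved in time $2^{k^\gamma}$ times a polynomial in the input length?*

## References

[1] M. Andrews, M. T. Hajiaghayi, H. Karloff, and A. Moitra, *Capacitated metric labeling*, Symposium on Discrete Algorithms (2011).

[2] É. Bamas, S. Li, and L. Rohwedder, *Randomized rounding over dynamic programs*, arXiv:2511.03490 (2025).

[3] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer, *Minimum congestion mapping in a cloud*, Principles of Distributed Computing (2011).

[4] M. Bateni, M. Charikar, and V. Guruswami, *MaxMin allocation via degree lower-bounded arborescences*, Symposium on Theory of Computing (2009).

[5] C. Carlson, Y. Makarychev, and R. Mosenzon, *Hardness of approximation for shortest path with vector costs*, arXiv:2510.21058 (2025).

[6] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, *Hardness of routing with congestion in directed graphs*, Symposium on Theory of Computing (2007).

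[7] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[8] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian, *On approximating degree-bounded network design problems*, Algorithmica (2022).

[9] E. Halperin and R. Krauthgamer, *Polylogarithmic inapproximability*, Symposium on Theory of Computing (2003).

[10] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences (2001).

[11] K. Jansen, S. Kratsch, D. Marx, and I. Schlotter, *Bin packing with fixed number of bins revisited*, Journal of Computer and System Sciences (2013).

[12] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields*, Journal of the ACM (2002).

[13] S. Li, C. Xu, and R. Zhang, *Polylogarithmic approximations for robust s-t path*, International Colloquium on Automata, Languages and Programming (2024).

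[14] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, Journal of the ACM (1994).

[15] Y. Makarychev, M. Ovsiankin, and E. Tani, *Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree*, arXiv:2404.17669 (2024).

[16] D. Moshkovitz and R. Raz, *Sub-constant error probabilistically checkable proof of almost-linear size*, Computational Complexity, 19 (2010).

[17] J. Naor and R. Schwartz, *Balanced metric labeling*, Symposium on Theory of Computing (2005).

[18] M. Naor, L. Schulman, and A. Srinivasan, *Splitters and near-optimal derandomization*, Foundations of Computer Science (1995).

[19] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, Symposium on Theory of Computing (2008).

[20] S. Sandeep, *Almost optimal inapproximability of multidimensional packing problems*, Foundations of Computer Science (2021).
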